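# The Price of Communication for Pure Exploration in Asynchronous Federated Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the tradeoff between samples and communication for fixed-confidence best arm identification in asynchronous federated linear bandits with Gaussian noise. Suppose that $M$ agents share $K$ arms in $\mathbb R^d$, must err with probability at most $\delta$, and may contact a server $MR$ times in total, where $R\ge1$. Up to logarithmic factors, the worst-case ratio between their sample complexity and that of a centralized algorithm, compared instance by instance, is

$$\min\Big\{M,\ \ 1+\sqrt{d/R},\ \ 1+\frac{\min(d,\log K)}{\log(1/\delta)}\Big\}.$$

The upper bound rests on an exact simulation of an arbitrary centralized algorithm. The lower bound holds for all protocols, with messages of any length. For protocols with $R$ synchronous rounds, we prove the same formula with $d/R$ in place of $\sqrt{d/R}$. Asynchronous communication can therefore be polynomially more efficient than synchronous communication.

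## 1 INTRODUCTION

In pure exploration, a learner samples arms with unknown mean rewards in order to name the best one (Even-Dar et al., 2006; Soare et al., 2014). In the federated version, $M$ agents collect the samples and coordinate through a server. A centralized learner can use every observation to choose its next experiment. Federated agents want to communicate rarely, so they act on old information. The basic question is how many samples this costs.

Wang et al. (2024) introduced the asynchronous form of the problem, in which agents become active in an arbitrary order and nobody waits for anybody else. For linear bandits, their algorithm uses $\tilde O(dH)$ samples and $\tilde O(\max(M^2d,MK))$ communications, where $H$ is the complexity measure of Xu et al. (2018). This matches the guarantee of one centralized algorithm. It leaves open whether the agents can match the best centralized algorithms, how much communication that requires, and what is lost with less.

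We answer these questions by comparing against an arbitrary centralized algorithm $A$. Our server runs $A$ itself. It supplies $A$ with rewards synthesized from a reserve of Gaussian data, and the agents later restore the reserve by making the pulls that $A$ requested. A second idea saves further communication: agents take jobs only at sparse random times, so few jobs are unfinished at once.

| Communication | Sample complexity relative to $A$ | Result |
|---|---|---|
| $\tilde O(Md/\gamma)$ contacts | at most $1+\gamma$, for any objective | Theorem 1 |
| $\tilde O(MR)$ contacts | $\tilde\Theta(1+\sqrt{d/R})$ | Theorems 2–4 |
| $\tilde O(R)$ synchronous rounds | $\tilde\Theta(1+d/R)$ | Theorems 3–4 |

The table omits additive terms, and its last two rows are for large $M,K$ and constant $\delta$. The theorems also give the dependence on these three parameters. In particular, $\tilde\Theta(Md)$ contacts are necessary and sufficient to match centralized learning in the worst case, while $\tilde O(M)$ contacts already come within a factor $\sqrt d$. Theorem 1 also yields asynchronous fixed-budget algorithms, which Wang et al. (2024) proposed as future work.

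## 2 RELATED WORK

**Pure exploration.** For linear bandits, Soare et al. (2014) and Fiez et al. (2019) developed the instance-dependent lower bound and algorithms based on experimental design. Katz-Samuels et al. (2020) refined the algorithms using Gaussian widths. Jedra and Proutière (2020) attain the lower bound as $\delta\to0$. At moderate confidence, the instance complexity of unstructured bandits was recently settled (Aronow et al., 2026; Yao et al., 2026). Our results need no formula for the centralized complexity.

**Distributed/federated pure exploration.** Hillel et al. (2013) and Tao et al. (2019) studied tradeoffs between synchronous rounds and speedup for unstructured bandits, where logarithmically many rounds give nearly linear speedup. Du et al. (2021) treated synchronous kernel bandits. Our communication model is that of Wang et al. (2024).

The closest separations concern adaptivity. Maiti et al. (2026) separate adaptive from non-adaptive linear best arm identification by a polynomial factor, in the minimax sense. Kacham and Woodruff (2023) prove a nearly logarithmic round lower bound for matrix sensing. Our lower bound is instance-wise, extends to nearly $d$ rounds, and is tight along the whole tradeoff.

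**Distributed/federated regret minimization.** Li and Wang (2022) and He et al. (2022) developed asynchronous linear bandit algorithms with $\tilde O(dM^2)$ communications. Their guarantees concern cumulative regret.

**Sources of the techniques.** Feeding a black-box algorithm from stored rewards is the queue method for delayed feedback (Joulani et al., 2013). Splitting a Gaussian statistic is classical (Hansen and Torgersen, 1974), and Chandak et al. (2026) apply it to offline bandit data. Our hard instances use pointer chasing (Nisan and Wigderson, 1993) and borrow from separations in property testing (Gur and Rothblum, 2015; Canonne and Gur, 2017). Their nested parity checks follow the relaxed locally correctable codes of Kumar and Mon (2024) and Cohen and Yankovitz (2024). We prove the versions we need.

## 3 PRELIMINARIES

We write $\|x\|_V^2=x^\top Vx$ and $v_+=\max(v,0)$. The symbol $\log$ denotes the natural logarithm, and $d_*=\min(d,\log K)$.

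### 3.1 Federated Bandits

A known set $\mathcal X$ of $K$ vectors in the unit ball spans $\mathbb R^d$. Pulling $x\in\mathcal X$ returns an independent $N(x^\top\theta,1)$ reward, where $\theta$ is unknown. The best arm $x^*$ is assumed unique. We set $\Delta_x=(x^*-x)^\top\theta$ and $\Delta=\min_{x\ne x^*}\Delta_x$.

### 3.2 Learning Objective

An algorithm is *$\delta$-correct* if, for every $\theta\in\mathbb R^d$ with a unique best arm, it stops and returns $x^*$ with probability at least $1-\delta$. A *centralized* algorithm $A$ sees each reward before choosing its next arm. Its number of pulls is $\tau_A$, and $T_A(\theta)=\mathbb E_\theta\tau_A$. The notation $\tilde O$ hides polylogarithmic factors in $d$, $M$, $T_A(\theta)$ and $1/\Delta$.

### 3.3 Communication Model and Asynchronous Environment

**Asynchronous environment.** A schedule $m_1,m_2,\ldots\in\{1,\ldots,M\}$ is fixed in advance and is otherwise arbitrary. In round $t$, agent $m_t$ must pull an arm. Neither the agents nor the server know the schedule or $t$.

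**Communication model.** After its pull, the active agent may *contact* the server, which means one upload followed by one download. The server may stop the protocol at a contact and announce an arm. The sample complexity $\tau$ counts all pulls, including those never reported. The communication cost $\mathcal C(\tau)$ counts contacts. As in Wang et al. (2024), message lengths are not counted.

**Synchronous protocols.** For comparison, a *synchronous* protocol runs on the round-robin schedule. Its agents communicate only in communication rounds, where all of them exchange everything. The time of each such round is fixed at the preceding one, or at the start for the first. Thus $R$ rounds cost $MR$ contacts.

## 4 ASYNCHRONOUS ALGORITHMS FOR FEDERATED LINEAR BANDITS

There is a list of $2d$ arms whose matrix $V_0=\sum xx^\top$ is invertible and satisfies $xx^\top\preceq V_0$ for every arm $x$ (Lemma 8). Pulling this list once is a *sweep*. A *job* is a list of arms. An agent pulls them in order and then contacts the server to upload $\sum xr$, the sum of the arms weighted by their rewards. Every agent begins with one arbitrary pull and a contact.

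**The reserve.** The server holds a pair $(V,b)$, initially zero. A returned job adds $(\sum xx^\top,\sum xr)$ to it. When the server's copy of $A$ requests an arm $x$, the server makes a *withdrawal*: it draws $\xi\sim N(0,1)$, sets

$$\tilde r=x^\top V^{-1}b+\sqrt{1-x^\top V^{-1}x}\;\xi,\qquad (V,b)\leftarrow(V-xx^\top,\ b-x\tilde r),\tag{1}$$

and gives $\tilde r$ to $A$. There are two kinds of jobs.

- A *deposit job* consists of sweeps.
- To issue a *simulation job* of length $\ell$, the server advances $A$ by $\ell$ steps using (1). The job consists of the $\ell$ arms that $A$ requested.

When $A$ stops, the server stops with its answer. From now on, $\tau_A$ refers to this simulated run.

**Algorithm 1: `FASimPE`**, with parameter $\gamma\in(0,1]$. At each contact:

1. Add the returned job, if any, to the reserve.
2. Let $n_A$ be the number of steps simulated so far. Let $\ell$ be the largest power of two not exceeding $\max\{1,\gamma n_A/(4Md)\}$.
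3. If fewer than $M\ell$ sweeps have been returned in total, issue a deposit job of $\ell$ sweeps. Otherwise issue a simulation job of length $\ell$.

**Theorem 1.** *For every centralized algorithm $A$, every $\theta$ and every schedule, the run simulated by `FASimPE` has exactly the law of a run of $A$ on $\theta$. Moreover, always,*

$$\tau\le(1+\gamma)\tau_A+5Md,\qquad \mathcal C(\tau)\le\frac{11Md}{\gamma}\big(1+\log_2(1+\tau_A)\big).$$

**Remark 1.** Theorem 1 does not depend on the objective of $A$.

- With a fixed budget $T>5Md$, it reproduces the error probability of any centralized algorithm with budget $(T-5Md)/(1+\gamma)$.
- Applied to the algorithm of Jedra and Proutière (2020) with $\gamma=1/\log\log(1/\delta)$, it attains the optimal leading constant as $\delta\to0$.
- It applies equally to $(\epsilon,\delta)$-identification, top-$k$ selection and thresholding.

**Design of the communication event.** In Algorithm 1, all $M$ agents may hold unfinished simulation jobs, and the reserve must cover them all. Suppose we can afford $G$ times more samples. Then the reserve can be $G$ times larger. In addition, each agent can spend only a $1/G$ fraction of its pulls on simulation jobs. If it does so at random times, about $M/G$ jobs are unfinished at any given moment, whatever the schedule. Together, the two effects allow jobs that are $G^2$ times longer.

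An agent told to *sleep at rate $p$* pulls an arbitrary arm whenever it is active. After each such pull, it wakes and contacts the server with probability $p$.

**Algorithm 2: `FASleepPE`**, with an integer parameter $1\le G\le\min(M,\sqrt d)$. Put $J=\lceil Md/G^2\rceil$. Phase $j=0,1,\ldots$ starts with an empty reserve, ignores data from jobs of earlier phases, and uses $\ell=G2^j$ and $p=1/(G\ell)$. The run of $A$ continues across phases.

1. *Deposit step.* Give each contacting agent a deposit job of $12\cdot2^j$ sweeps. The next step begins at the contact that returns the $M$-th such job.
2. *Simulation step.* A *request* is a contact by an agent waking from a sleep ordered in this phase. Grant it a simulation job of length $\ell$ if, counting the new job, at most $12M/G$ simulation jobs of this phase are unfinished. At every other contact, tell the agent to sleep at rate $p$. The phase ends once its $J$-th request has been handled.

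**Theorem 2.** *For every $A$, $\theta$ and schedule, the run simulated by `FASleepPE` has exactly the law of a run of $A$ on $\theta$, and*

$$\mathbb E\tau=O\big(G\,T_A(\theta)+Md\big),\qquad \mathbb E\,\mathcal C(\tau)=O\Big(\frac{Md}{G^2}\log\big(2+T_A(\theta)\big)\Big).$$

**Proof sketch of Theorems 1 and 2.** Given the simulated history, $b\sim N(V\theta,V)$. Both withdrawals and returned jobs preserve this property. Each sweep covers one withdrawal that has not yet been repaid, and the algorithms never exceed that cover. For Theorem 2, we also show that each phase is likely to grant half of its requests. Appendices B and C give the proofs.

Two simpler protocols are preferable when $M$ or $d_*/\log(1/\delta)$ is small. Define

$$\Pi=\min\Big\{M,\ 1+\sqrt{\frac dR},\ 1+\frac{d_*}{\log(1/\delta)}\Big\},$$

and let $\Pi_{\rm sync}$ be the same expression with $d/R$ in place of $\sqrt{d/R}$.

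**Theorem 3.** *Let $\delta\le1/16$, let $R\ge1$ be an integer, and let $A$ be $\delta$-correct. There is an asynchronous protocol that is $\delta$-correct on every schedule and, whenever $\|\theta\|\le1$, satisfies*

$$\tau=\tilde O\big(\Pi\,T_A(\theta)+Md^2\big),\qquad \mathcal C(\tau)=\tilde O(MR)$$

*with probability at least $3/4$. There is also a $\delta$-correct synchronous protocol with the same guarantee for $\Pi_{\rm sync}$ and $\tilde O(R)$ rounds.*

Depending on which term attains the minimum, the proof in Appendix D gives these bounds in expectation or with probability $1-\delta$.

## 5 LOWER BOUND FOR FEDERATED LINEAR BANDITS

Let $L$ be the least power of two that is at least $L_0\log(2dM)$, where $L_0$ is a sufficiently large absolute constant.

**Theorem 4.** *Let $\delta\le1/16$, $K\ge2d$ and $R\ge1$. Suppose that*

$$G:=\min\Big\{M,\ \sqrt{\frac dR},\ \frac{d_*}{\log(1/\delta)}\Big\}\ge L^{12}.$$

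*For every power of two $T\ge(dM)^3$, there are a set of at most $K$ arms in $\mathbb R^d$ and a finite set $\Theta$ of parameters, each with $\|\theta\|\le1$ and $\Delta\ge T^{-3}$, such that the following hold.*

1. *Some $\delta$-correct centralized algorithm has $T_A(\theta)\le L^{12}T/G$ for all $\theta\in\Theta$.*
2. *For every protocol that is $\delta$-correct on the round-robin schedule, some $\theta\in\Theta$ satisfies*
$$\mathbb P_\theta\big(\tau\le T\text{ and }\mathcal C(\tau)\le MR\big)\le\tfrac14.$$

*The same holds for synchronous protocols, with $d/R$ in place of $\sqrt{d/R}$ and "at most $R$ rounds" in place of $\mathcal C(\tau)\le MR$.*

**Proof sketch of Theorem 4.** The parameter encodes two tables of bits. A *witness table* determines whether a reference arm is best. This can be verified cheaply if one knows where to look, and otherwise requires reading much of the table. A *hint table* reveals where to look after a pointer chase of length about $d/G$. A centralized algorithm follows the pointers.

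We show that a protocol with $T$ samples and $MR$ contacts is no stronger than a query algorithm that reads a small part of each table in $\tilde O(d/M+\sqrt{dR})$ batches. Such an algorithm cannot finish the chase. Appendix E gives the proof.

**Remark 2.** Take $T$ polynomial in $dM$. Then all logarithms hidden in Theorem 3 are $O(\log(dM))$, and its additive term is negligible. Hence neither $\Pi$ nor $\Pi_{\rm sync}$ can be improved by more than a polylogarithmic factor. The lower bound allows shared randomness and a global clock, and it only uses correctness of the protocol on the unit ball.

**Remark 3.** With $\tilde O(M)$ contacts, synchronous protocols can lose a factor $\tilde\Omega(d)$, whereas `FASleepPE` loses $O(\sqrt d)$. The gain comes from partial participation: a small, changing subset of the agents carries out the sequential part of the work.

## 6 CONCLUSION

We have determined, up to logarithmic factors, the worst-case price of limited communication for fixed-confidence federated linear bandits, as a function of $d$, $K$, $M$, $\delta$ and any budget of at least $M$ contacts. The exact simulation uses Gaussian noise of known variance and a schedule that does not react to the agents' observations or coins. The lower bound uses specially constructed instances, and particular arm sets may have a smaller price. Extending the simulation to general sub-Gaussian noise is a natural next problem.

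## A NOTATIONS

| Symbol | Meaning |
|---|---|
| $\tau$, $\mathcal C(\tau)$ | pulls and contacts of a protocol |
| $\tau_A$, $T_A(\theta)$ | pulls of $A$ and their expectation |
| $V_0$, $(V,b)$ | matrix of a sweep; the reserve |
| $\ell$, $J$ | job length; requests per phase |
| $s$, $y$ | hint table and witness table |
| $B$ | number of query batches |

## B PROOF OF THEOREM 1

### B.1 Exactness of the Simulation

The *debt* is the number of withdrawals from the current reserve whose simulation jobs have not been returned.

**Lemma 1.** *Fix the schedule and any sleeping coins. Suppose that after each withdrawal, the debt is at most the number of sweeps added to the current reserve. Then the simulated run has the law of a run of $A$ on $\theta$.*

*Proof.* If $S$ sweeps have been added and the debt is $q$, then $V$ is $SV_0$ minus $q$ matrices of the form $xx^\top$. Hence $V\succeq(S-q)V_0$. Before a withdrawal we have $q<S$, so $V\succeq V_0$ and (1) is well defined.

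Let $\mathcal H$ consist of the random seed of $A$ and its simulated history. It determines the matrices, the contents of all jobs issued so far and the timing of contacts. We may draw the real rewards of a job when it is issued.

We claim that, given $\mathcal H$, the vector $b$ and the uploads of all unfinished jobs are independent, each with law $N(V'\theta,V')$ for its own matrix $V'$. Issuing a job introduces a fresh vector of this form. Returning a job adds two independent vectors of this form. Discarding data is harmless. By Lemma 9, a withdrawal produces $\tilde r\sim N(x^\top\theta,1)$, independent of the new reserve and of the unfinished jobs, and the new reserve has the required law. So the claim survives the addition of $\tilde r$ to $\mathcal H$. By induction, every simulated reward has the correct conditional law. ∎

In Algorithm 1, $\ell$ never decreases and each agent holds at most one job. The debt is therefore at most $M\ell$, and Step 3 ensures the hypothesis of Lemma 1.

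### B.2 Upper Bound on the Communication Cost

Fix a value of $\ell$. While it is in use, $n_A<8Md\ell/\gamma$, so at most $8Md/\gamma+1$ simulation jobs of this length are begun. When the last deposit job of $\ell$ sweeps is issued, fewer than $M$ such jobs have been returned and at most $M$ are unfinished. Hence this value of $\ell$ accounts for at most $8Md/\gamma+1+2M\le11Md/\gamma$ contacts. At most $1+\log_2(1+\tau_A)$ values occur.

### B.3 Upper Bound on the Sample Complexity

When the last deposit job is issued, fewer than $M\ell$ sweeps have been returned and at most $M\ell$ are unfinished. So deposits use at most $4Md\ell\le\max(4Md,\gamma\tau_A)$ pulls. Simulation jobs use at most $\tau_A$ pulls, and there are at most $M$ initial pulls. ∎

## C PROOF OF THEOREM 2

In phase $j$, the debt is at most $(12M/G)\ell=12M2^j$, which is the number of sweeps returned in the deposit step. Lemma 1 gives exactness. Since it holds for every value of the coins, $\tau_A$ is independent of them.

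Let $\xi_{j,t}$ be independent Bernoulli coins with the rate $p$ of phase $j$. Coin $\xi_{j,t}$ is used if agent $m_t$ is in a sleep ordered in phase $j$. We analyze the timetable obtained by never stopping. It depends only on the schedule and the coins, and the actual timetable is an initial part of it. We will use $M\le J$ and $JG^2\le2Md$.

### C.1 Cost of a Phase

A deposit step has at most $2M$ contacts. A simulation step has at most $M+2J\le3J$ contacts, because every contact after an agent's first in that step is a request or the return of a granted job. Thus a phase has at most $5J$ contacts.

Charge each pull to the phase that ordered it. Deposit jobs of phase $j$ cost at most $48Md2^j$ pulls, and simulation jobs cost at most $J\ell$. The phase orders at most $3J$ sleeps, so at most $3J$ of its used coins equal one. Whether a coin is used is decided before it is seen. Hence these sleeps cost at most $3J/p$ pulls in expectation. We have

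$$J\ell+3J/p\le4JG^22^j\le8Md2^j.\tag{2}$$

Given the history before phase $j$, its expected cost is therefore at most $56Md2^j$ pulls.

### C.2 Progress in a Phase

**Lemma 2.** *Given the history before its simulation step, a phase grants at least $J/2$ requests with probability at least $3/4$.*

*Proof.* At the start of the step, each agent has at most one older instruction. Its expected remaining length is at most $24d2^j$, since sleeps are memoryless and $G\ell\le d2^j$. With (2), the step lasts at most $32Md2^j$ rounds in expectation. With probability at least $7/8$, it ends within a window of $256Md2^j$ rounds.

Let $I_t$ contain, for every agent, its last $\ell$ active rounds before $t$, or all of them if there are fewer. This set is determined by the schedule. Put $U_t=\sum_{i\in I_t}\xi_{j,i}$ and $\mu=M/G\ge1$, so that $\mathbb EU_t\le M\ell p=\mu$.

Every simulation job of this phase that is unfinished at round $t$ was granted in a round $i\in I_t$ with $\xi_{j,i}=1$. A refusal at round $t$ therefore requires $\xi_{j,t}=1$ and $U_t>12\mu-1$. These two events are independent of each other and of the history before the step. Also,

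$$\mathbb P(U_t>12\mu-1)\le e^{(e-1)\mu-12\mu+1}\le e^{-9}.$$

The expected number of refusals in the window is at most $256Md2^jpe^{-9}\le256e^{-9}J<J/16$. By Markov's inequality, it exceeds $J/2$ with probability at most $1/8$. ∎

### C.3 Upper Bounds on the Communication Cost and Sample Complexity

Condition on $\tau_A$, and let $j_0\ge0$ be the least integer with $Md2^{j_0}\ge2G\tau_A$. A phase $j\ge j_0$ with at least $J/2$ grants finishes the run, because $J\ell/2\ge Md2^j/(2G)\ge\tau_A$. By Lemma 2, phase $j_0+i$ is reached with probability at most $4^{-i}$.

Summing the costs of the phases gives

$$\mathbb E[\tau\mid\tau_A]=O(Md2^{j_0})=O(G\tau_A+Md),\qquad \mathbb E[\mathcal C(\tau)\mid\tau_A]=O\big(J\log(2+\tau_A)\big).$$

Take expectations and apply Jensen's inequality. ∎

## D PROOF OF THEOREM 3

We give a protocol for each term of the minimum and use the best one. Bounds in expectation are converted by Markov's inequality.

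**The term $1+\sqrt{d/R}$.** If this term is smallest, apply Theorem 2 with $G=\max(1,\lfloor\sqrt{d/R}\rfloor)$.

**The term $M$.** Each agent interleaves $r=4\lceil1+\log M\rceil$ independent runs of $A$. It reports as soon as more than half have returned the same answer. If all stop without such a majority, it reports any arm. The server accepts the first report.

An agent errs or never finishes only if at least half of its runs do. This has probability at most $2^r\delta^{r/2}\le\delta^{r/4}\le\delta/M$. Some agent is active infinitely often, so the protocol is $\delta$-correct. It uses one contact and at most $MrT_A(\theta)+M$ expected pulls.

**The term $1+d_*/\log(1/\delta)$.** We run the elimination method of Fiez et al. (2019) asynchronously. For a distribution $\lambda$ on the arms, let $V(\lambda)=\sum_x\lambda_xxx^\top$. With infima over $\lambda$ for which $V(\lambda)$ is invertible, put

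$$\rho(S)=\inf_\lambda\max_{x,x'\in S}\|x-x'\|^2_{V(\lambda)^{-1}},\qquad \rho^*=\inf_\lambda\max_{x\ne x^*}\frac{\|x^*-x\|^2_{V(\lambda)^{-1}}}{\Delta_x^2}.$$

If $g\sim N(0,V^{-1})$, then with probability at least $1-\delta/(2r^2)$ all differences $v$ of arms satisfy $|v^\top g|\le\sqrt{\beta_r}\|v\|_{V^{-1}}$, where $\beta_r=O(d_*+\log(r/\delta))$. This follows from a union bound if $d_*=\log K$, and from the $\chi^2_d$ tail bound otherwise.

Start with $S_1=\mathcal X$. Stage $r$ proceeds as follows.

1. Choose $\lambda$ attaining $\rho(S_r)$ within a factor two. By Carathéodory's theorem, its support can be taken to have at most $2d^2$ arms.
2. Set $n_r=2\cdot4^r\beta_r\rho(S_r)$. Give each contacting agent the job that pulls every arm $x$ exactly $\lceil n_r\lambda_x/M\rceil$ times.
3. When $M$ of these jobs have returned, form their least-squares estimate $\hat\theta$. Remove each $x$ for which some $x'\in S_r$ has $(x'-x)^\top\hat\theta>2^{-r}$. Stop if one arm remains.

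Which jobs return first does not depend on their rewards. Hence $\hat\theta\sim N(\theta,V^{-1})$ with $V\succeq n_rV(\lambda)$. With probability at least $1-\delta$, in every stage $r$ all differences within $S_r$ are estimated to within $2^{-r}$.

On this event, $x^*$ is never removed and every arm surviving stage $r$ has gap at most $2^{1-r}$. So the protocol is $\delta$-correct. If $\|\theta\|\le1$, it has $O(\log(4/\Delta))$ stages, and all gaps in $S_r$ are at most $2^{2-r}$. The triangle inequality then gives $4^r\rho(S_r)\le64\rho^*$.

A stage has at most $2M$ contacts and orders at most $2n_r+4Md^2$ pulls. Lemma 10 gives $\rho^*\le2T_A(\theta)/\log(1/\delta)$, which proves the bound.

**Synchronous protocols.** Elimination uses one round per stage. For the term $M$, one agent runs $A$, and rounds are held at doubling times.

For the term $1+d/R$, we may assume $R\le d$. In phase $j$, let $\ell=M2^j$. One round collects $\ell$ sweeps. In each of the next $R$ rounds, the server makes $\ell$ withdrawals and divides the corresponding pulls equally among the agents. Lemma 1 applies. The phase costs $(2d+R)\ell$ pulls and simulates $R\ell$ steps. Summing over phases gives $O((1+d/R)\tau_A+Md)$ pulls and $O(R\log(2+\tau_A))$ rounds. ∎

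## E PROOF OF THEOREM 4

Constants in $O(\cdot)$ do not depend on $L_0$. Taking $L_0$ large ensures that $\log_2d+1\le L/2$ and makes $d^2M2^{-L}$ smaller than any prescribed constant.

### E.1 The Hard Instances

Let $n$ and $k$ be the largest powers of two with $nL^3\le d/4$ and $kL\le d_*/4$. Set

$$W=\frac{k}{2L},\qquad N=kL,\qquad B=\Big\lceil\frac{c_1L^2d}{G}\Big\rceil,\qquad \beta=L^{-2},\qquad\alpha=\frac1{8L^3},$$

where the absolute constant $c_1$ comes from Lemma 6. Since $L^{12}\le G\le d_*$, we have $B\le n/4$, $(BL+1)L^3\le d$ and $W\ge d_*/(16L^2)\ge256$.

**Lemma 3.** *To each dyadic interval $I\subseteq\{1,\ldots,k\}$ with $|I|\ge1/\beta$, one can assign a list of parity checks on positions in $I$ such that:*

1. *each check involves at most $L^2$ positions;*
2. *every word in $\mathbb F_2^I$ of relative weight in $(\beta/2,\beta]$ violates at least a $1/12$ fraction of the checks of $I$;*
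3. *there are at most $k/2$ checks in total.*

*Proof.* For each $I$, draw $\lceil60\beta|I|\log(e/\beta)\rceil$ independent checks. Each is the sum of $1/(2\beta)$ independent uniform positions of $I$. A word as in part 2 violates such a check with probability at least $(1-e^{-1/2})/2>0.19$.

By Hoeffding's inequality, part 2 fails for this word with probability at most $(e/\beta)^{-1.2\beta|I|}$. There are at most $(e/\beta)^{\beta|I|}$ such words, so a good list exists. Summing over intervals gives at most $61\beta kL\log(e/\beta)\le k/2$ checks. ∎

**Witness table.** Let $\mathcal Y\subseteq\mathbb F_2^k$ be the linear code defined by all these checks. Its dimension is at least $k/2$. Choose $k/2$ positions whose coordinate functionals are linearly independent on $\mathcal Y$. Split them into $W$ *blocks* of size $L$, indexed by $\mathbb Z_W$. The witness table is a word $y\in\mathcal Y$.

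**Hint table.** For each $p\in\mathbb Z_n$, the hint table has an entry

$$s(p)=(s_0(p),s_1(p),\ldots,s_L(p))\in\mathbb Z_W\times\mathbb Z_n^L,$$

which takes at most $L^2$ bits. Define a path by

$$p_0=0,\qquad p_j=\sum_{i=1}^{\min(L,j)}s_i(p_{j-i}).$$

Let $w(s)\in\mathbb Z_W$ be the sum of $s_0(p)$ over the distinct points $p$ among $p_0,\ldots,p_{BL}$.

**Two distributions.** In both distributions, $s$ is uniform. Under YES, $y$ is uniform among the codewords that vanish on block $w(s)$. Under NO, $y$ is uniform in $\mathcal Y$ and independent of $s$.

**Parameters.** Number the coordinates $0,\ldots,d-1$ and set $\theta_0=1/2$. Each bit of either table gets its own *cell* of $L$ coordinates. Cell $c$ has a *capacity* $t_c$, equal to

$$t_H=32T/n\ \text{ for hint cells},\qquad t_Y=256T/W\ \text{ for witness cells}.$$

Both are integers and are at least $u:=T/d$. The coordinates of cell $c$ are $\pm t_c^{-1/2}$. Given the tables, the signs are chosen independently across cells, uniformly subject to the parity of the number of minus signs being the cell's bit. Unused coordinates are zero.

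Then $\|\theta\|\le1$, and $|\theta_j|\le1/8$ for $j\ge1$. Write $a=t_Y^{-1/2}$, and let $\Theta$ be the support of $\theta$ under YES.

**Arms.** Let $\mathcal N\subseteq\{\pm1\}^N$ be the set of sign patterns on the witness coordinates that encode a codeword with no zero block. The arms are:

- the *probes* $x_0=-e_0/2$ and $x_j=(e_j-e_0)/2$ for $1\le j<d$;
- the *reference arm* $z_0=2(1-\alpha)a\,e_0/T$;
- the arms $z_\sigma=\sigma/(NT)$ for $\sigma\in\mathcal N$, supported on the witness coordinates.

They lie in the unit ball and span $\mathbb R^d$. Their number is at most $d+1+2^N\le K$.

Under NO, the witness sign pattern $\sigma$ belongs to $\mathcal N$ except with probability $W2^{-L}$. In that case $z_\sigma$ is the unique best arm: its mean is $a/T$, other $z_{\sigma'}$ have smaller means, $z_0$ has mean $(1-\alpha)a/T$, and the probes have negative means.

### E.2 Upper Bound on the Centralized Sample Complexity

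Two pulls of probes give an unbiased Gaussian reading of any coordinate, with variance at most $8$. To *measure a coordinate to accuracy $\epsilon$*, average $\lceil16L/\epsilon^2\rceil$ readings. The error is less than $\epsilon$ except with probability $2e^{-L}$. To *read* cell $c$, measure its coordinates to accuracy $t_c^{-1/2}/4$ and take the parity of the number of negative estimates.

Put $\eta=\alpha/L$. For $w\in\mathbb Z_W$, the procedure Test$(w)$ accepts unless one of the following steps rejects.

1. Measure all coordinates to accuracy $\alpha/4$. Reject if $\hat\theta_0<1/2-\alpha/4$, or if $\hat\theta_j>1/4$ for some $j\ge1$.
2. For $i=0,\ldots,\log_2N$, sample $5\cdot2^i$ independent uniform witness coordinates and measure them to accuracy $2^i\eta a$. Reject if some estimate exceeds $a+2^i\eta a$ in absolute value.
3. Read block $w$ and reject if it is nonzero. For each dyadic interval of length at least $1/\beta$ that meets the block, sample $60$ of its checks independently, read their cells, and reject if a check is violated. Each cell is read at most once in this step, and its value is reused.

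The three steps cost $O(L^7d)$, $O(L^9t_Y+d)$ and $O(L^6t_Y)$ pulls. Since $t_Y\ge d$, the total is $O(L^{11}T/d_*)$.

**Lemma 4.** *If $\theta\in\Theta$, then Test$(w(s))$ accepts with probability at least $2/3$. If $\theta\in\mathbb R^d$ and $z_0$ is not its unique best arm, then for every $w$, Test$(w)$ accepts with probability at most $1/3$.*

*Proof.* For the analysis, read all witness cells in advance, obtaining a word $\hat y$. Step 3 reveals parts of $\hat y$, and its sampled checks are independent of $\hat y$. There are $O(d)$ measurements in all, so all are accurate with probability at least $0.99$. On this event no step rejects in the first case of the lemma.

For the second case, we work on the same event and distinguish three situations.

*(a) Either $\theta_0<(1-\alpha)/2$, or $\theta_j\ge1/3$ for some $j\ge1$.* Then Step 1 rejects.

*(b) The average of $(|\theta_j|-a)_+$ over the witness coordinates exceeds $\alpha a$.* Sort these $N$ numbers in decreasing order. If, for every $i$, the number of rank $N2^{-i}$ were at most $2^{i+1}\eta a$, their average would be at most $2(\log_2N+1)\eta a\le\alpha a$. So for some $i$, at least a $2^{-i}$ fraction of the witness coordinates have $|\theta_j|>a+2^{i+1}\eta a$. Step 2 misses all of them with probability at most $e^{-5}$, and otherwise rejects.

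*(c) Neither (a) nor (b) holds.* The probes have negative means and $z_0$ has a positive mean. So some $z_\sigma$ is at least as good as $z_0$, which gives

$$\frac1N\sum_j\sigma_j\theta_j\ge2(1-\alpha)a\theta_0\ge(1-2\alpha)a.$$

Using $(a-v)_+=a-v+(v-a)_+$ and the failure of (b), we obtain

$$\frac1N\sum_j(a-\sigma_j\theta_j)_+\le3\alpha a.$$

Hence at most $6\alpha N\le\beta k$ coordinates have $\sigma_j\theta_j<a/2$. Cells containing none of them are read in agreement with $\sigma$. If $y'$ is the codeword encoded by $\sigma$, the word $\hat y-y'$ therefore has relative weight at most $\beta$.

Since $\sigma\in\mathcal N$, some position $i$ in block $w$ has $y'_i=1$. If $\hat y_i=1$, Step 3 rejects. Otherwise $\hat y-y'$ is nonzero at $i$. Let $I$ be the smallest dyadic interval containing $i$ on which this word has relative weight at most $\beta$. Then $|I|\ge1/\beta$, and by minimality the relative weight exceeds $\beta/2$.

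Because $y'$ satisfies all checks, Lemma 3 shows that $\hat y$ violates at least a $1/12$ fraction of the checks of $I$. Step 3 misses them with probability at most $e^{-5}$.

In every situation, the acceptance probability is at most $0.01+e^{-5}<1/3$. ∎

Lemma 4 implies that $z_0$ is the unique best arm throughout $\Theta$. Its gap to any $z_\sigma$ is a positive integer multiple of $\alpha a/(NT)$, and its gap to a probe exceeds $1/8$. Thus $\Delta\ge T^{-3}$.

**Lemma 5.** *There is a $\delta$-correct centralized algorithm with $T_A(\theta)\le L^{12}T/G$ on $\Theta$.*

*Proof.* Make attempts $i=1,2,\ldots$. In attempt $i$, follow the path through $p_{BL}$ by reading the hint cells it needs, and compute the resulting value $\hat w$. Run Test$(\hat w)$ independently $\lceil18\log(2^{i+1}/\delta)\rceil$ times, and output $z_0$ if more than half of the runs accept.

Alternate the pulls of this procedure with those of the $\delta/2$-correct elimination algorithm of Appendix D with $M=1$. Return the first answer obtained.

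If $z_0$ is not best, Lemma 4 and Hoeffding's inequality show that attempt $i$ outputs it with probability at most $\delta2^{-i-1}$. So the combined algorithm is $\delta$-correct.

On $\Theta$, the chase makes at most $(BL+1)L^3\le d$ measurements and finds $w(s)$ with probability at least $0.99$. Each attempt therefore succeeds with probability at least $1/2$. A chase costs $O(BL^5t_H)=O(L^{10}T/G)$ pulls. Consequently,

$$T_A(\theta)=O\Big(\frac{L^{10}T}{G}+\frac{L^{11}T\log(1/\delta)}{d_*}\Big)\le\frac{L^{12}T}{G}.\qquad∎$$

### E.3 From Protocols to Batched Queries

A *limited query algorithm* reads exact bits of $(s,y)$ in at most $B$ adaptive batches. It reads at most $n/4$ bits of $s$ and at most $W/32$ bits of $y$, and then accepts or rejects.

Fix a protocol on the round-robin schedule. Let $E$ be the event that it outputs $z_0$ within $T$ pulls and $MR$ contacts. In the synchronous case, the limit is $R$ rounds.

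**Lemma 6.** *There is a limited query algorithm whose acceptance probability is within $0.01$ of $\mathbb P(E)$ under both YES and NO.*

*Proof.* On these instances, every arm other than a probe has mean at most $1/T$ in absolute value. Replace its rewards by $N(0,1)$. By Pinsker's inequality, this changes the law of the first $T$ rounds by at most $T^{-1/2}$ in total variation. Now only probes of coordinates in cells have unknown reward laws.

*Step 1: a different order of generation.* Divide the first $T$ rounds into epochs in which each agent pulls $h$ times, the last possibly shorter, where

$$h=\Big\lfloor u\min\Big\{\frac1{6L},\ \frac{\sqrt{d/R}}{M}\Big\}\Big\rfloor\ge1.$$

A pull is *early* if its agent has not yet contacted the server in the current epoch, and *late* otherwise. An agent's early pulls depend only on its state at the start of the epoch, its randomness and its own new rewards. We can therefore generate an epoch as follows.

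- Give the agents independent levels in $\{0,\ldots,L\}$, with $\mathbb P(\text{level}\le i)=2^{i-L}$.
- In increasing order of level, generate each agent's early pulls, as though the run lasted to the end of the epoch.
- Replay the epoch in its true order, generating contacts and late pulls. Quit if the protocol stops or exceeds its contact limit.

This gives the correct law for the run. It generates at most $T$ pulls, of which at most $MRh$ are late.

Place a *checkpoint* after each level, after every $\lfloor u/2\rfloor$ late pulls, and at the end of each epoch. Since $T=du$, the number of checkpoints is at most

$$(L+2)\Big\lceil\frac{T}{Mh}\Big\rceil+\frac{MRh}{\lfloor u/2\rfloor}=O\Big(L^2\Big(\frac dM+\sqrt{dR}\Big)\Big).\tag{3}$$

For a synchronous protocol, take $h=\lfloor u/(6L)\rfloor$ and also end an epoch at each communication round. There are no late pulls, and the number of checkpoints is $O(L^2(d/M+R))$. In both cases it is at most $B$ for a suitable $c_1$.

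*Step 2: opening cells.* The *load* of a cell is the number of pulls generated so far on its probes. At every checkpoint, *open* each cell $c$ whose load is at least $t_c/8$. At most $8T/t_H=n/4$ hint cells and $8T/t_Y=W/32$ witness cells are opened. An *overflow* occurs if the load of an unopened cell $c$ exceeds $t_c$.

Condition on $\theta$, the protocol's random seeds and all earlier epochs. The agents' early records are then independent, with laws that do not depend on the order in which they are generated. Hence they are independent of the levels, and we may condition on them too.

Fix a cell $c$ and a level $i\ge1$. Let $X$ be the early load put on $c$ in this epoch by level $i$, and let $Y$ be that put on it by lower levels. Given the set of agents of level at most $i$, each has level $i$ with probability $1/2$, independently. Each contributes at most $h$ to the load. Since $(e^v+e^{-2v})/2\le1$ for $0\le v\le1/3$, we have $\mathbb Ee^{(X-2Y)/(3h)}\le1$. Thus

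$$\mathbb P(X>2Y+u/2)\le e^{-u/(6h)}\le e^{-L}.$$

Except with probability $B(M2^{-L}+de^{-L})$, no agent ever has level zero and all these inequalities $X\le2Y+u/2$ hold.

On that event, a cell left unopened before a level has $Y<t_c/8$. Its load after the level is less than $3t_c/8+u/2<t_c$. Between consecutive checkpoints in the replay, its load grows by at most $u/2$. So there is no overflow.

*Step 3: unopened cells reveal almost nothing.* Give each probe a tape of independent rewards, consumed in the order of generation. Let $F_c$ consist of the first $t_c$ entries of each of the $L$ tapes of cell $c$.

For one tape, let $f_+$ and $f_-$ be the densities of these entries under the two signs. The two reward means differ by $t_c^{-1/2}$, so $\mathrm{TV}(f_+,f_-)\le(2\pi)^{-1/2}<1/2$. Given the cell's bit, $F_c$ has density

$$\Big(\frac{f_++f_-}2\Big)^{\otimes L}\pm\Big(\frac{f_+-f_-}2\Big)^{\otimes L}.$$

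This is within $2^{-L}$ in total variation of its first term, which does not depend on the bit.

Suppose an algorithm is given all the $F_c$. At each checkpoint, it queries the bits of the newly opened cells in one batch. For each such cell, it samples the signs from their conditional law given the bit and $F_c$, and then generates the rest of the tapes. This reproduces the process exactly until an overflow. The algorithm rejects on overflow and otherwise accepts exactly on $E$.

Finally, let the algorithm draw each $F_c$ itself from the first term above. This changes its acceptance probability by at most $d2^{-L}$ and makes it a limited query algorithm. The three errors sum to less than $0.01$. ∎

### E.4 Lower Bound for Batched Queries

**Lemma 7.** *The acceptance probabilities of a limited query algorithm under YES and NO differ by at most $1/32+B2^{-L}$.*

*Proof.* We may fix the algorithm's randomness. In the dual space of $\mathcal Y$, let $U$ be the span of the witness coordinates it has queried by the end. Let $U_w$ be the span of the coordinates in block $w$. Call $w$ *exposed* if $U\cap U_w\ne\{0\}$. The spaces $U_w$ form a direct sum, so at most $\dim U\le W/32$ indices are exposed.

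Fix $s$ and a complete transcript in which $w(s)$ is not exposed. For uniform $y$, its values on $U$ and on $U_{w(s)}$ are independent. So this transcript has the same probability under YES and NO. It suffices to bound the probability under NO that $w(s)$ is exposed.

Fix $y$. We reveal whole entries of $s$, keeping a set $\mathcal S$ of revealed locations that includes those queried. Let $j$ be the first index with $p_j\notin\mathcal S$. The revealed entries determine $j$ and $p_j$, and the other entries remain independent and uniform. Initially $\mathcal S$ is empty and $j=0$.

For the next batch, let $\mathcal S'$ consist of $\mathcal S$, the locations queried in the batch, and $p_j$. This set is determined by the entries already revealed, and $|\mathcal S'|\le n/4+B\le n/2$.

Given the entries in $\mathcal S$, the points $p_{j+1},\ldots,p_{j+L}$ are independent and uniform. To see this, fix $i\le L$ and also condition on components $s_1,\ldots,s_{i-1}$ of all entries. This determines $p_{j+1},\ldots,p_{j+i-1}$. It also determines every term in the sum defining $p_{j+i}$ except $s_i(p_j)$, which is still uniform.

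Hence all $L$ points lie in $\mathcal S'$ with probability at most $2^{-L}$. Otherwise, revealing $\mathcal S'$ increases $j$ by at most $L$.

Except with probability $B2^{-L}$, we therefore have $j\le BL$ after the last batch. In that case, the sum defining $w(s)$ contains $s_0(p_j)$ exactly once. This term is uniform and independent of the revealed entries, the path and the other terms. So $w(s)$ is uniform given the revealed entries, and it is exposed with probability at most $1/32$. ∎

### E.5 Lower Bound on the Federated Sample Complexity

Part 1 of Theorem 4 is Lemma 5. For part 2, correctness gives $\mathbb P_{\rm NO}(E)\le\delta+W2^{-L}$. By Lemmas 6 and 7,

$$\mathbb P_{\rm YES}(E)\le\delta+\tfrac1{32}+0.02+(W+B)2^{-L}.$$

On $\Theta$ the best arm is $z_0$, so the protocol outputs another arm with probability at most $\delta$. Under YES, it therefore stops within both limits with probability at most $2\delta+1/32+0.03<1/4$. Some $\theta\in\Theta$ satisfies the same bound. ∎

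## F AUXILIARY LEMMAS

**Lemma 8** (exchange argument for optimal designs; see Madan et al., 2019). *There is a list of $2d$ arms whose matrix $V_0$ is invertible and satisfies $xx^\top\preceq V_0$ for all $x\in\mathcal X$.*

*Proof.* Choose the list, with repetitions allowed, to maximize $\det V_0$. Fix an arm $x$ and put $v=x^\top V_0^{-1}x$. Replacing a member $x'$ of the list by $x$ multiplies the determinant by

$$(1+v)(1-x'^\top V_0^{-1}x')+(x^\top V_0^{-1}x')^2\le1.$$

Summing over the list gives $(1+v)d+v\le2d$, so $v<1$. ∎

**Lemma 9** (Gaussian splitting). *Let $V$ be positive definite, $xx^\top\preceq V$ and $b\sim N(V\theta,V)$. Define $\tilde r$ by (1) and put $V'=V-xx^\top$. Then $\tilde r\sim N(x^\top\theta,1)$ and $b-x\tilde r\sim N(V'\theta,V')$, and the two are independent.*

*Proof.* They are jointly Gaussian with the stated means. We have $\operatorname{Var}\tilde r=1$ and $\operatorname{Cov}(b,\tilde r)=x$. Hence $\operatorname{Cov}(b-x\tilde r,\tilde r)=0$ and $\operatorname{Cov}(b-x\tilde r)=V'$. ∎

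**Lemma 10** (Fiez et al., 2019, Theorem 1). *With $\rho^*$ as in Appendix D, every $\delta$-correct centralized algorithm satisfies $T_A(\theta)\ge\rho^*\log\frac1{2.4\delta}$.*
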